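\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm,enumerate}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=3cm]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[prop]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Bb}{\mathbb{B}}
\newcommand{\Db}{\mathbb{D}}
\newcommand{\Gb}{\mathbb{G}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ip}[1]{\lfloor #1 \rfloor}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\p}{\overset{\Pr}{\to}}

\title{Bootstrap estimation of threshold functions with arbitrarily many steps in sequential change-point detection}
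\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sequential change-point detection, false alarms can be spread evenly over the monitoring period by estimating the thresholds as successive conditional quantiles of $B$ bootstrap replicates of the detector. Kojadinovic and Verdier proved this method asymptotically valid for a fixed number $p$ of thresholds. We extend their generic theorem to a number of thresholds that diverges at any rate, including one threshold per observation, and to arbitrary continuous spending functions. The conclusion covers the whole distribution of the alarm time and identifies the limiting local power. For their estimator, and in the absence of ties, the condition $p=o(B)$ is sharp. A variant based on ranks needs no relation between $p$ and $B$. Two assumptions are added to those of the fixed-$p$ theorem, and neither can simply be omitted. Both are verified for the three original detectors based on empirical distribution functions, with Gaussian dependent multipliers and under the original mixing and bandwidth conditions.
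\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that a learning sample $\bm X_1,\dots,\bm X_m$ has been recorded from a stationary $d$-dimensional time series. Further observations are then examined one at a time up to the index $n=\ip{m(T+1)}$, where $T>0$ is fixed. In this closed-end version of the framework of \cite{CSW}, the null hypothesis is
\begin{equation}\label{eq:H0}
H_0:\ \text{the series remains stationary up to time } n .
\end{equation}
The evidence against $H_0$ is summarized by a detector function $\Db_m$ on $\Ic=[1,T+1]$, whose value at $t$ depends on the first $\ip{mt}$ observations. Given a threshold function $\tau_m$, the rescaled alarm time is
\[
\hat\sigma_m=\inf\{t\in\Ic:\Db_m(t)>\tau_m(t)\},\qquad \inf\emptyset=\infty .
\]

One would like to control not only how often false alarms occur but also when. Following \cite{LD}, call a continuous nondecreasing function $A:\Ic\to[0,1)$ with $A(1)=0$ a \emph{spending function}. We say that a procedure is \emph{valid} for $A$ if, under $H_0$ and as $m\to\infty$,
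\begin{equation}\label{eq:valid}
\sup_{t\in\Ic}|\Pr(\hat\sigma_m\le t)-A(t)|\to0 .
\end{equation}
A constant false alarm rate with overall level $\alpha\in(0,1/2)$ corresponds to $A_\alpha(t)=1-(1-\alpha)^{(t-1)/T}$.

A natural way to pursue \eqref{eq:valid} is to take each threshold to be a quantile of the detector given that no alarm has yet occurred. This idea comes from statistical process control \citep{Mar}. It was implemented by simulation in \cite{VHV} and by resampling in \cite{Cobb}, while \cite{AK} computed boundaries with uniformly distributed size for Brownian-type limits. The asymptotic theory of the bootstrap version is due to \cite{KV}, abbreviated KV below. They cut $\Ic$ into $p$ equal cells and estimate one threshold per cell from $B$ replicates. Their Theorem~3.3 shows, for a generic detector and any consistent bootstrap, that each of the $p$ conditional false alarm probabilities has the right limit.

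That theorem requires $p$ to be fixed. KV set aside the version with one threshold per observation, which is the one that motivates the method, as unsuitable for asymptotics. They also warn that errors may propagate when $p$ is large. Later work on distributional monitoring, such as \cite{HKV} and \cite{BHT}, calibrates through the limit law of a monitoring statistic of prescribed form. For means, \cite{MW} obtain approximations that are uniform in the number of looks, again with boundaries of prescribed shape. We know of no validity result for a diverging number of recursively bootstrapped thresholds.

This paper provides such a result. Its contributions are as follows.
\begin{enumerate}[(1)]
\item For generic detectors, we prove \eqref{eq:valid} for any spending function and any grid with vanishing mesh, with no restriction linking $p$ to $m$. We also obtain the limit of the alarm time under local alternatives (Theorem~\ref{thm:main}).
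\item We show that $p=o(B)$ is the exact requirement for the estimator of KV, and that a variant works whenever $B\to\infty$ (Theorem~\ref{thm:rules}).
\item These results assume that the limit of the detector does not graze boundaries and that alarms do not pile up at the very start. The second condition is necessary. Without the first, the theorem of KV does not extend to any diverging $p$ (Proposition~\ref{prop:counter}). For continuous limits, an arbitrarily small randomization enforces both (Corollary~\ref{cor:jitter}).
\item For the three detectors of KV with Gaussian multipliers, we prove both conditions. Their unmodified procedure is thus valid, up to the finest grid that their bootstrap resolves, if and only if $p=o(B)$ (Theorem~\ref{thm:edf}).
\end{enumerate}

The proof in KV is an induction over the cells. We instead regard the estimated threshold function as an approximate solution of an inverse first-passage problem for the limit of the detector. That problem has been studied mainly for Markov processes \citep{Anu,Chen,EJ,KS}. We borrow from this literature the compactness of the set of boundaries. We also use the argument of \cite{Loy} for the uniqueness of the hitting time, which is known not to require the Markov property \citep[Lemma~4.4]{BEES}. Two further difficulties are specific to the statistical problem. First, the thresholds and the detector depend on the same learning sample, so that a stability result holding simultaneously for all approximate solutions is needed. Second, the earliest thresholds are extreme quantiles at times when the bootstrap is not yet accurate.

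Section~\ref{sec:det} recalls the detectors of KV and establishes the required property of their limits. Section~\ref{sec:gen} contains the generic results, which Section~\ref{sec:edf} applies to those detectors. Section~\ref{sec:conc} lists some limitations. The proofs are given in the appendices. Limits are taken as $m\to\infty$ unless stated otherwise, `$\leadsto$' denotes weak convergence and $\|\cdot\|$ is the supremum norm.

\section{The detectors and their limits}\label{sec:det}

We first fix notation and recall the results of KV that will be used. We then introduce the property of the limit that replaces their continuity assumption.

\subsection{Three detectors and their multiplier replicates}\label{sec:def}

Let $F$ be the distribution function (d.f.) of $\bm X_1$, assumed to have continuous margins, and let $F_{1:k}$ be the empirical d.f.\ of $\bm X_1,\dots,\bm X_k$. Fix $\gamma\in[0,1/2]$ and $\delta\in(0,1)$, and let $q(s,t)=\max\{s^\gamma(t-s)^\gamma,\delta\}$. Given an integer $r$ and functions $z_1,z_2,\dots$ on $\R^d$, put
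\[
G_{j,k}=\frac{kz_j-jz_k}{r^{3/2}q(j/r,k/r)} .
\]
With $k=\ip{rt}$, consider the three functions of $t\in\Ic$ given by
\begin{equation}\label{eq:RST}
\max_{r\le j\le k}\|G_{j,k}\|,\qquad
\max_{r\le j\le k}\int G_{j,k}^2\dd F_{1:k},\qquad
\frac1r\sum_{j=r}^{k}\int G_{j,k}^2\dd F_{1:k}.
\end{equation}
We refer to them as being of type $\mathsf R$, $\mathsf S$ and $\mathsf T$. The detectors of KV are obtained for $r=m$ and $z_j=jF_{1:j}$. Their replicates, adapted from \cite{BK}, are obtained for
\begin{equation}\label{eq:rep}
r=m'=\ip{m^2/n},\qquad z_j(\bm x)=\sum_{i=1}^j\xi_i\{\1(\bm X_i\le\bm x)-F_{1:m}(\bm x)\},
\end{equation}
with an independent copy of the multipliers $(\xi_i)$ for each replicate. As $\ip{m'(T+1)}\le m$, the replicates involve only the learning sample. We make the following assumption.
\begin{enumerate}
\item[(M)] The sequence $(\xi_i)$ is centered, Gaussian and independent of the data, with $\Ex(\xi_i\xi_j)=\varphi\{(i-j)/\ell_m\}$. The function $\varphi:\R\to[0,1]$ is even, continuous at $0$, zero outside $[-1,1]$ and such that $\varphi(0)=1$. Moreover, $\ell_m\to\infty$ and $\ell_m=O(m^{1/2-\eps})$ for some $\eps\in(0,1/2)$.
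\end{enumerate}
These are the conditions of KV specialized to Gaussian multipliers, which is the case that they implement.

Under $H_0$, the functions \eqref{eq:RST} are unchanged when each $\bm X_i$ is replaced by the vector $\bm U_i$ of its marginal probability integral transforms (KV, Section~2.2). Let $C$ be the d.f.\ of $\bm U_1$, let $\alpha_r^{\bm X}$ be the strong mixing coefficients of the series, and let
\[
\Gamma(\bm u,\bm v)=\sum_{i\in\Z}\Cov\{\1(\bm U_0\le\bm u),\1(\bm U_i\le\bm v)\}.
\]
\begin{enumerate}
\item[(X)] We have $\alpha_r^{\bm X}=O(r^{-\nu})$ for some $\nu>3+3d/2$, and $\Gamma(\bm u^*,\bm u^*)>0$ for some $\bm u^*$ in the support of $C$.
\end{enumerate}
The second requirement excludes degenerate limits. It is also used in the proof of Proposition~2.5 of KV.

Let $\Bb_C$ be the continuous centered Gaussian process on $[0,T+1]\times[0,1]^d$ with covariance $(s\wedge t)\Gamma(\bm u,\bm v)$, and let $\Gb_{s,t}=\{t\Bb_C(s,\cdot)-s\Bb_C(t,\cdot)\}/q(s,t)$. Propositions~2.5 and~4.1 of KV state that, under $H_0$, (X) and (M), each of the three detectors $\Db_m$ and its replicates $\Db_m^{[b]}$ satisfy
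\begin{equation}\label{eq:boot}
(\Db_m,\Db_m^{[1]},\Db_m^{[2]})\leadsto(\Db,\Db^{[1]},\Db^{[2]})\quad\text{in }\{\ell^\infty(\Ic)\}^3,
\end{equation}
where $\Db^{[1]},\Db^{[2]}$ are independent copies of $\Db$. According to the type, $\Db(t)$ equals
\begin{equation}\label{eq:lim}
\sup_{s\in[1,t]}\|\Gb_{s,t}\|,\qquad \sup_{s\in[1,t]}\int\Gb_{s,t}^2\dd C,\qquad \int_1^t\!\!\int\Gb_{s,t}^2\dd C\dd s .
\end{equation}

\subsection{The limits do not graze boundaries}

A \emph{boundary} is a lower semicontinuous function $w:(1,T+1]\to[0,\infty]$. Its hitting time by a continuous function $x$ is
\[
\sigma_w(x)=\inf\{t\in(1,T+1]:x(t)\ge w(t)\}.
\]
A nonnegative process $\Db$ on $\Ic$ is called \emph{non-grazing} if its paths are continuous and, for every boundary $w$ and all $1<a\le t\le T+1$,
\begin{equation}\label{eq:NG}
\Pr\Big[\sup_{s\in[a,t]}\{\Db(s)-w(s)\}=0\Big]=0 .
\end{equation}
For constant $w$, this says that the suprema of $\Db$ over intervals have no atoms, which is the type of assumption made in KV. The next result, proven in Appendix~\ref{app:NG}, covers the usual detectors built from norms of cumulative sums.

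\begin{prop}\label{prop:NG}
Let $\Bb$ be a centered Gaussian element of a separable Banach space, let $\Psi_t$, $t\in\Ic$, be seminorms bounded by a common multiple of the norm, and let $\rho>0$. If $\Db(t)=\Psi_t(\Bb)^\rho$ has continuous paths and $\Pr\{\Db(t)=0\}=0$ for every $t>1$, then $\Db$ is non-grazing. In particular, under (X), the three processes in \eqref{eq:lim} are non-grazing.
\end{prop}

\section{Generic threshold estimation with a diverging number of steps}\label{sec:gen}

In this section, the detector $\Db_m$ and the replicates $\Db_m^{[b]}$, $b\ge0$, are arbitrary nonnegative right-continuous step functions with jumps in a deterministic finite set depending on $m$. The replicates are computed from the learning sample and independent auxiliary randomness. They are independent and identically distributed given the data. Those with $1\le b\le B$ are used to estimate the thresholds, and $\Db_m^{[0]}$ is kept aside. The grid $1=t_0<\dots<t_p=T+1$ and the number $B$ depend on $m$, and we assume throughout that
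\begin{equation}\label{eq:mesh}
\max_{1\le i\le p}(t_i-t_{i-1})\to0\qquad\text{and}\qquad B\to\infty .
\end{equation}

\subsection{Estimating the thresholds by peeling}

Let $I_i=[t_{i-1},t_i)$ for $i<p$, let $I_p=[t_{p-1},t_p]$, and let $M_i^{[b]}=\max_{t\in I_i}\Db_m^{[b]}(t)$. A \emph{peeling rule} computes from the replicates, possibly with extra randomness, thresholds $g_1,\dots,g_p\in[0,\infty]$ and sets of \emph{active} replicates $\{1,\dots,B\}=\Sc_0\supset\Sc_1\supset\dots\supset\Sc_p$ such that
\begin{equation}\label{eq:peel}
M_i^{[b]}\le g_i\ \text{ for } b\in\Sc_i,\qquad M_i^{[b]}\ge g_i\ \text{ for } b\in\Sc_{i-1}\setminus\Sc_i .
\end{equation}
The threshold function $\tau_m$ equals $g_i$ on $I_i$. With $N_i=|\Sc_i|$, the rule is \emph{calibrated} to $A$ if
\begin{equation}\label{eq:cal}
\eps_m=\max_{0\le i\le p}|1-N_i/B-A(t_i)|\p0 .
\end{equation}
Two rules are of particular interest.

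\smallskip
\emph{The quantile rule.} Let $\beta_i=\{A(t_i)-A(t_{i-1})\}/\{1-A(t_{i-1})\}$. Take for $g_i$ the empirical quantile of order $1-\beta_i$ of the $M_i^{[b]}$, $b\in\Sc_{i-1}$, that is, the $(\ip{\beta_iN_{i-1}}+1)$th largest of these values. Discard the replicates with $M_i^{[b]}>g_i$. For the uniform grid and $A=A_\alpha$, this is exactly the estimator of KV, and we call it the \emph{KV procedure}.

\smallskip
\emph{The rank rule.} Let $r_i=\ip{(B+1)A(t_i)}$. Discard the $r_i-r_{i-1}$ active replicates with the largest $M_i^{[b]}$, breaking ties by independent uniform labels attached to the replicates. Take for $g_i$ the smallest discarded value, or $\infty$ if $r_i=r_{i-1}$. This is the construction of tolerance regions of \cite{Wald} and \cite{Tuk} applied to paths. A related particle scheme for Brownian motion appears in \cite{Klu}.

\smallskip
We say that there are \emph{no ties} if, with probability tending to one, $M_i^{[1]},\dots,M_i^{[B]}$ are distinct for every $i\le p$.

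\subsection{Asymptotic validity}

The limits \eqref{eq:lim} vanish at $t=1$, so \eqref{eq:boot} says little about alarms among the first $o(m)$ monitored observations. We isolate this issue in the \emph{starting condition}
\begin{equation}\label{eq:start}
\lim_{a\downarrow1}\limsup_{m\to\infty}\Pr(\hat\sigma_m<a)=0 .
\end{equation}
Alternatives are always understood to leave the distribution of the learning sample unchanged. The following theorem is our main generic result. It is proven in Appendix~\ref{app:gen}, as are the other results of this section.

\begin{thm}\label{thm:main}
Assume that \eqref{eq:boot} holds under $H_0$ with a non-grazing limit $\Db$, and let $A$ be a spending function. There exists a boundary $w$, depending only on $A$ and the law of $\Db$, such that $\Pr\{\sigma_w(\Db)\le t\}=A(t)$ for all $t\in\Ic$. For every peeling rule calibrated to $A$, the following statements hold.
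\begin{enumerate}[(i)]
\item The procedure is valid in the sense of \eqref{eq:valid} if and only if \eqref{eq:start} holds under $H_0$.
\item Suppose that, under $H_0$ or a sequence of alternatives, \eqref{eq:start} holds and $\Db_m\leadsto\tilde\Db$, where the law of $\tilde\Db$ is absolutely continuous with respect to that of $\Db$. Then
\[
(\Db_m,\hat\sigma_m)\leadsto\big(\tilde\Db,\sigma_w(\tilde\Db)\big)\quad\text{in }\ell^\infty(\Ic)\times(\Ic\cup\{\infty\}).
\]
\item If $A(u)<A(v)$ and, under a sequence of alternatives, $\inf_{t\in[u,v]}\Db_m(t)\p\infty$, then $\Pr(\hat\sigma_m\le v)\to1$.
\end{enumerate}
\end{thm}

The next theorem shows how many replicates each of the two rules requires.

\begin{thm}\label{thm:rules}
The rank rule is always calibrated to $A$. If there are no ties and $p=o(B)$, so is the quantile rule.

Assume further that \eqref{eq:boot} holds under $H_0$ with a non-grazing limit and that there are no ties. Then the KV procedure is valid for $A_\alpha$ if and only if \eqref{eq:start} holds and $p=o(B)$. If \eqref{eq:start} holds and $\liminf p/B>0$, then $\limsup\Pr(\hat\sigma_m<\infty)<\alpha$ under $H_0$.
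\end{thm}

The failure for large $p$ is caused by rounding. For instance, with $\alpha=0.05$, $B=2000$ and $p\ge103$, we have $\beta_iB<1$, so the KV procedure never discards a replicate.

\begin{remark}
Condition \eqref{eq:start} means that $\Pr(\hat\sigma_m<a_m)\to0$ whenever $a_m\to1$. It therefore passes from $H_0$ to contiguous alternatives, under which any weak limit $\tilde\Db$ also has the absolute continuity required in Theorem~\ref{thm:main}(ii). The limiting power is then $\Pr\{\sigma_w(\tilde\Db)<\infty\}$, whatever the grid, the bootstrap and the calibrated rule. In particular, the infinite thresholds of the rank rule cost no local power.
\end{remark}

\subsection{The starting condition and the non-grazing condition}

Our main tool for checking \eqref{eq:start} is a finite-sample bound for the replicate that was kept aside. Let $E_i$ be the event that $M_l^{[0]}>g_l$ for some $l\le i$.

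\begin{prop}\label{prop:fresh}
For all $m$, $B$ and $i\le p$,
\[
\Pr(E_i)\le A(t_i)\ \text{ for the rank rule},\qquad \Pr(E_i)\le\frac{A(t_i)}{1-A(T+1)}+\frac iB\ \text{ for the quantile rule}.
\]
\end{prop}

If a slight randomization is acceptable, there is nothing to check beyond \eqref{eq:boot} and the continuity of the paths. Not even the atomlessness assumed in KV is needed.

\begin{cor}\label{cor:jitter}
Assume that \eqref{eq:boot} holds under $H_0$ and that $\Db$ has continuous paths. Fix $\eta>0$ and replace $\Db_m$ and $\Db_m^{[b]}$ by $\Db_m+\eta\zeta$ and $\Db_m^{[b]}+\eta\zeta^{[b]}$, where $\zeta,\zeta^{[1]},\zeta^{[2]},\dots$ are independent standard uniform variables, independent of everything else. Then the rank rule is valid for every spending function, and so is the quantile rule if $p=o(B)$.
\end{cor}

Without randomization, the assumptions of KV do not allow $p$ to diverge, however slowly.

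\begin{prop}\label{prop:counter}
Let $T=1$, and let $p\to\infty$ with $p=o(B)$. There exist a detector and replicates without ties that satisfy \eqref{eq:boot}, where $\Db$ has continuous paths and atomless suprema over all intervals, such that the KV procedure satisfies \eqref{eq:start} and yet $\liminf\Pr(\hat\sigma_m<\infty)\ge1/2$ under $H_0$.
\end{prop}

\section{Application to the detectors based on empirical d.f.s}\label{sec:edf}

From now on, $\Db_m$ is one of the three detectors of Section~\ref{sec:def}, and \eqref{eq:mesh} remains in force.

\subsection{Simulated thresholds for independent univariate observations}

In this case the detectors are distribution-free and (X) holds, so independent simulated copies of $\Db_m$ can serve as replicates. Under $H_0$, the detector then plays the role of $\Db_m^{[0]}$, and Proposition~\ref{prop:fresh} yields \eqref{eq:start}. By Proposition~\ref{prop:NG} and Theorems~\ref{thm:main} and~\ref{thm:rules}, the rank rule is valid for every spending function and every grid. Its level is moreover at most $A(T+1)$ in finite samples. The quantile rule is valid when $p=o(B)$, once ties have been removed by adding $\zeta/m$ to the detector and $\zeta^{[b]}/m$ to the replicates.

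\subsection{Bootstrapped thresholds for multivariate time series}

The replicates \eqref{eq:rep} vanish on $[1,1+1/m')$, so we require $t_1>1+1/m'$. For the uniform grid, this reads $p<m'T$. It also allows one threshold per observation, apart from a bounded number of observations that are pooled. The following result is proven in Appendix~\ref{app:edf}.

\begin{thm}\label{thm:edf}
Assume (X) and (M), and use the replicates \eqref{eq:rep}. Suppose that $t_1>1+1/m'$ and that $A(t)=O(t-1)$ as $t\downarrow1$.
\begin{enumerate}[(i)]
\item The rank rule is valid for $A$. So is the quantile rule if $\max_{1\le i\le p}i/(t_i-1)=o(B)$.
\item The KV procedure is valid for $A_\alpha$ if and only if $p=o(B)$. If $p/B$ is bounded away from $0$ and $\infty$, then $\limsup\Pr(\hat\sigma_m<\infty)<\alpha$ under $H_0$.
\item Let $t^\star\in[1,T+1)$. Suppose that the observations after $\ip{mt^\star}$ come instead from a stationary sequence with continuous d.f.\ $G\ne F$ and strong mixing coefficients $O(r^{-\nu'})$, $\nu'>1$. For the types $\mathsf S$ and $\mathsf T$, suppose also that $\int(F-G)^2\dd(F+G)>0$. If $A$ is strictly increasing, the procedures in (i) satisfy $\Pr(\hat\sigma_m\le t^\star+\eps)\to1$ for every $\eps>0$.
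\end{enumerate}
\end{thm}

\begin{remark}
Together with the fixed-$p$ theorem, part (ii) gives a statement that is uniform in $p$. For any integers $1\le\bar p_m<m'T$ with $\bar p_m=o(B)$, the KV procedure satisfies, under $H_0$,
\[
\max_{1\le p\le\bar p_m}\ \max_{1\le i\le p}\big|\Pr(\text{no alarm on }I_1\cup\dots\cup I_i)-(1-\alpha)^{i/p}\big|\to0 .
\]
Indeed, every subsequence has a further subsequence along which the maximizing $p$ is either constant or divergent. Estimation errors therefore do not accumulate over the steps in the limit.
\end{remark}

\section{Concluding remarks}\label{sec:conc}

Asymptotically, the number of thresholds in the KV procedure is limited only by the resolution of the replicates and by their number. The second limitation disappears with the rank rule.

Our results give no rate of convergence in $m$, and so they do not contradict the finite-sample effects of $p$ reported by KV. They control the d.f.\ of the alarm time, not the relative error of the false alarm probability of a single shrinking cell. The Gaussianity of the multipliers is used only to prove \eqref{eq:start} and the absence of ties. For the other multipliers allowed by KV, we obtain validity only through Corollary~\ref{cor:jitter}. Open-end monitoring would require a counterpart of \eqref{eq:start} at infinity and is not treated here.

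\appendix

\section{Proof of Proposition~\ref{prop:NG}}\label{app:NG}

We use the classical fact that, for any continuous seminorm $\Psi$,
\begin{equation}\label{eq:noatom}
\Pr\{\Psi(\Bb)=y\}=0,\qquad y>0 .
\end{equation}
Indeed, $y\mapsto\Pr\{\Psi(\Bb)\le y\}$ is log-concave because Gaussian measures are \citep{Bor}. It is positive on $(0,\infty)$ because the support of a centered Gaussian measure contains the origin \citep[Section~3.6]{Bog}. Hence it is continuous on $(0,\infty)$.

Fix $w$ and $[a,t]$. If $w(s)=0$ for some $s\in[a,t]$, the event in \eqref{eq:NG} implies $\Db(s)=0$ and is null. Otherwise, $w$ is bounded away from zero on $[a,t]$ by lower semicontinuity, so that $\Psi=\sup_{s\in[a,t]}\Psi_s/w(s)^{1/\rho}$ is a continuous seminorm. As $\Db-w$ is upper semicontinuous, the supremum in \eqref{eq:NG} is attained. If it is zero, then $\Psi(\Bb)=1$, and \eqref{eq:noatom} applies.

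The processes \eqref{eq:lim} have the stated form with $\Bb=\Bb_C$, where $\rho=1$ for type $\mathsf R$ and $\rho=2$ otherwise. Their paths are continuous because $(s,t,\bm u)\mapsto\Gb_{s,t}(\bm u)$ is uniformly continuous. For $t>1$, the variance of $\Gb_{1,t}(\bm u^*)$ is $t(t-1)\Gamma(\bm u^*,\bm u^*)/q(1,t)^2>0$. Almost surely, $\Gb_{s,t}(\bm u)$ is therefore nonzero for $(s,\bm u)$ near $(1,\bm u^*)$. Since $\bm u^*$ is in the support of $C$, we get $\Db(t)>0$ in all three cases. \qed

\section{Auxiliary lemmas on the inverse first-passage problem}\label{app:ifp}

Let $\Db$ be non-grazing with law $P$, and let $A$ be a spending function, extended by $A(t)=A(T+1)$ for $t>T+1$. Let $\mathcal E$ be the closed subspace of $\ell^\infty(\Ic)$ spanned by the continuous functions and by the step functions of Section~\ref{sec:gen} for all $m$. It is separable. For $a\in(1,T+1]$, $t\ge a$, $x\in\mathcal E$ and $\tau:(1,T+1]\to[0,\infty]$, write
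\[
\Delta_{a,t}(x,\tau)=\sup\{x(s)-\tau(s):s\in[a,t]\cap\Ic\}.
\]
A boundary $w$ is a \emph{solution} if $P(\sigma_w\le t)=A(t)$ for all $t\in\Ic$. Note that $x(\sigma_w)\ge w(\sigma_w)$ whenever $x$ is continuous and $1<\sigma_w(x)<\infty$.

A deterministic sequence of functions $\tau_k:(1,T+1]\to[0,\infty]$ is \emph{admissible} if there exist probability measures $P_k$ on $\mathcal E$ converging weakly to $P$ such that, for all $a$ and $t$ as above,
\begin{equation}\label{eq:adm}
\begin{split}
\limsup_{k}P_k\{\Delta_{a,t}(\cdot,\tau_k)>0\}&\le A(t),\\
\liminf_{k}P_k\{\Delta_{a,t}(\cdot,\tau_k)\ge0\}&\ge A(t)-A(a).
\end{split}
\end{equation}
For example, a sequence of boundaries whose hitting times have d.f.s under $P$ converging uniformly to $A$ is admissible, with $P_k=P$.

Every sequence $(\tau_k)$ has a subsequence that \emph{epi-converges} to some boundary $w$ \citep[Theorem~8.5]{DM}. This means that, for every $s\in(1,T+1]$, we have $\liminf\tau_k(s_k)\ge w(s)$ for all sequences $s_k\to s$, and $\tau_k(s_k)\to w(s)$ for at least one such sequence. Suppose that $\tau_k$ epi-converges to $w$ and that $x_k\to x$ uniformly, with $x$ continuous. Then, for all $a'\in(1,a)$ and $t'>t$,
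\begin{align}
\Delta_{a,t}(x,w)<0&\ \Longrightarrow\ \Delta_{a,t}(x_k,\tau_k)<0\ \text{ for large }k,\label{eq:below}\\
\Delta_{a,t}(x,w)>0&\ \Longrightarrow\ \Delta_{a',t'}(x_k,\tau_k)>0\ \text{ for large }k.\label{eq:above}
\end{align}
If the conclusion of \eqref{eq:below} failed, there would be, along a subsequence, points $s_k\to s$ of $[a,t]\cap\Ic$ with $x_k(s_k)\ge\tau_k(s_k)-1/k$, which gives $x(s)\ge w(s)$. For \eqref{eq:above}, take $s$ with $x(s)>w(s)$ and $s_k\to s$ with $\tau_k(s_k)\to w(s)$.

\begin{lem}\label{lem:closed}
If an admissible sequence epi-converges to $w$, then $w$ is a solution.
\end{lem}

\begin{proof}
Realize $P_k$ and $P$ as the laws of an almost surely convergent sequence and of its limit. By Fatou's lemma, \eqref{eq:adm} and \eqref{eq:above}, we have $P\{\Delta_{a,t}(\cdot,w)>0\}\le A(t')$ for all $t'>t$. Similarly, \eqref{eq:below} gives $P\{\Delta_{a,t}(\cdot,w)\ge0\}\ge A(t)-A(a)$. The two probabilities coincide by \eqref{eq:NG}. Hence
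\[
A(t)-A(a)\le P\{\Delta_{a,t}(\cdot,w)\ge0\}\le A(t).
\]
As $a\downarrow1$, the event in the middle increases to $\{\sigma_w\le t\}$. This proves the claim for $t>1$, and the case $t=1$ follows by right-continuity.
\end{proof}

\begin{lem}\label{lem:extreme}
There exist solutions $\underline w$ and $\overline w$ such that every solution $w$ satisfies $\underline w\le w\le\overline w$. Moreover, $\sigma_{\underline w}=\sigma_{\overline w}$ $P$-almost surely.
\end{lem}

\begin{proof}
\emph{Existence.} By \eqref{eq:NG} with $a=t$, the law of $\Db(t)$ has no atoms for $t>1$. Given a grid, we can thus construct a boundary that is infinite off the grid by choosing its values at $t_1,\dots,t_p$ in turn, so that it is first hit at $t_i$ with probability $A(t_i)-A(t_{i-1})$. Refining the grid gives an admissible sequence, and Lemma~\ref{lem:closed} provides a solution.

\emph{Uniqueness of the hitting time.} This step is the argument of Loynes. Let $w_1,w_2$ be solutions, let $\mu$ be the common law of their hitting times on $(1,T+1]\cup\{\infty\}$, and let $\sigma=\sigma_{w_1}\wedge\sigma_{w_2}=\sigma_{w_1\wedge w_2}$. Put $H=\{s:w_1(s)\le w_2(s)\}$. Almost surely, $\sigma=\sigma_{w_1}$ if $\sigma\in H$, and $\sigma=\sigma_{w_2}$ otherwise. For every Borel set $S$, it follows that
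\[
P(\sigma\in S)\le\mu(S\cap H)+\mu(S\setminus H)=\mu(S).
\]
Both sides are probability measures, so $\sigma$ has law $\mu$. Thus $w_1\wedge w_2$ is a solution. Since $\sigma\le\sigma_{w_j}$ and the two have the same law, $\sigma_{w_1}=\sigma=\sigma_{w_2}$ almost surely. We write $\sigma$ for this common hitting time.

\emph{The smallest solution.} Choose solutions $w_1,w_2,\dots$ such that the union of their epigraphs is dense in the union of the epigraphs of all solutions. The functions $w_1\wedge\dots\wedge w_k$ are solutions. By Lemma~\ref{lem:closed}, a subsequence of them epi-converges to a solution $\underline w$, and $\underline w\le w_j$ for all $j$. The epigraph of $\underline w$ is closed, so it contains that of every solution.

\emph{The largest solution.} The pointwise supremum $\overline w$ of all solutions is lower semicontinuous. By the Lindel\"of property applied to the open sets $\{\overline w>y\}$, $y$ rational, it is the supremum of countably many solutions $w_j'$. Almost surely on $\{\sigma<\infty\}$, we have $\Db(\sigma)\ge w'_j(\sigma)$ for all $j$, and hence $\Db(\sigma)\ge\overline w(\sigma)$. Thus $\sigma_{\overline w}\le\sigma$ almost surely. The reverse inequality is immediate.
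\end{proof}

The point of the next lemma is that its exceptional set does not depend on the admissible sequence. This will allow arbitrary dependence between the thresholds and the detector.

\begin{lem}\label{lem:stable}
There exists a Borel set $\mathcal E_0$ of continuous functions, with $P(\mathcal E_0)=1$ and $\sigma_{\overline w}>1$ on $\mathcal E_0$, that has the following property. For every $x\in\mathcal E_0$, every sequence $x_k\to x$ in $\mathcal E$, every admissible sequence $(\tau_k)$ and every $a\in(1,T+1]$ with $a<\sigma_{\overline w}(x)$,
\[
\inf\{t\in[a,T+1]:x_k(t)>\tau_k(t)\}\to\sigma_{\overline w}(x)\qquad\text{as }k\to\infty .
\]
\end{lem}

\begin{proof}
Let $\mathcal E_0$ consist of the continuous $x$ such that $\sigma_{\underline w}(x)=\sigma_{\overline w}(x)>1$ and $\Delta_{a',t}(x,\overline w)\ne0$ for all rational $a'\in(1,T+1]$ and all rational $t\ge a'$. Then $P(\mathcal E_0)=1$ by \eqref{eq:NG} and Lemma~\ref{lem:extreme}. Write $\sigma=\sigma_{\overline w}(x)$. Arguing along subsequences, we may assume that $\tau_k$ epi-converges to some $w$. By the two previous lemmas, $\underline w\le w\le\overline w$.

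If $t\in\Ic$ and $a\le t<\sigma$, then $\Delta_{a,t}(x,w)\le\Delta_{a,t}(x,\underline w)<0$. By \eqref{eq:below}, $x_k<\tau_k$ on $[a,t]$ for large $k$. This gives the lower bound and, with $t=T+1$, settles the case $\sigma=\infty$.

If $\sigma<\infty$, take rationals $a'$ and $t$ with $a<a'<\sigma<t$. Then $\Delta_{a',t}(x,\overline w)$ is nonnegative and nonzero, so $\Delta_{a',t}(x,w)>0$. By \eqref{eq:above}, for every $t'>t$ and all large $k$, the function $x_k$ exceeds $\tau_k$ somewhere in $[a,t']$. This gives the upper bound.
\end{proof}

\section{Proofs of the results of Section~\ref{sec:gen}}\label{app:gen}

Let $\hat P_m$ be the empirical measure of $\Db_m^{[1]},\dots,\Db_m^{[B]}$ on $\mathcal E$. For a bounded continuous $f$ with $\int f\dd P=0$, exchangeability and \eqref{eq:boot} give
\[
\Ex\Big(\int f\dd\hat P_m\Big)^2\le\frac{\|f\|^2}{B}+\big|\Ex\{f(\Db_m^{[1]})f(\Db_m^{[2]})\}\big|\to0 .
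\]
Weak convergence on a separable metric space is determined by countably many bounded continuous functions. Hence
\begin{equation}\label{eq:emp}
\hat P_m\p P\quad\text{for the topology of weak convergence.}
\end{equation}
Both \eqref{eq:cal} and \eqref{eq:emp} remain true under alternatives, since they depend on the data only through the learning sample.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $w=\overline w$ from Lemma~\ref{lem:extreme}. We begin with (ii). By \eqref{eq:cal} and \eqref{eq:emp}, $(\Db_m,\hat P_m,\eps_m)\leadsto(\tilde\Db,P,0)$ in a Polish space. By the Skorokhod representation and the transfer theorem \citep[Theorems~4.30 and~6.10]{Kal}, we may assume that this convergence is almost sure, without changing for any $m$ the joint law of the detector, the replicates, the thresholds and the active sets.

By \eqref{eq:peel}, a replicate that exceeds $\tau_m$ somewhere in $[a,t]$ is discarded at a step $i$ with $t_{i-1}\le t$. Conversely, a replicate discarded at a step with $I_i\subset[a,t]$ reaches $\tau_m$ in $[a,t]$. By \eqref{eq:mesh} and the uniform continuity of $A$, it follows that
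\begin{align*}
\hat P_m\{\Delta_{a,t}(\cdot,\tau_m)>0\}&\le A(t)+\eps_m+o(1),\\
\hat P_m\{\Delta_{a,t}(\cdot,\tau_m)\ge0\}&\ge A(t)-A(a)-2\eps_m-o(1),
\end{align*}
where the $o(1)$ terms are deterministic and uniform in $a$ and $t$. Almost every realization of $(\tau_m)$ is therefore admissible. Moreover, $\tilde\Db\in\mathcal E_0$ almost surely by absolute continuity.

Let $\hat\sigma_m^a$ be the first time in $[a,T+1]$ at which $\Db_m>\tau_m$. By Lemma~\ref{lem:stable}, $\hat\sigma_m^a\to\sigma_w(\tilde\Db)$ almost surely on $\{\sigma_w(\tilde\Db)>a\}$. The probability of this event tends to one as $a\downarrow1$. Since $\hat\sigma_m=\hat\sigma_m^a$ unless $\hat\sigma_m<a$, condition \eqref{eq:start} gives $\hat\sigma_m\p\sigma_w(\tilde\Db)$. This proves (ii).

For (i), sufficiency follows from (ii) with $\tilde\Db=\Db$ and P\'olya's theorem. Necessity holds because $A(a)\to0$ as $a\downarrow1$.

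For (iii), choose $K$ with $\Pr(\|\Db\|\ge K)<A(v)-A(u)$. The fraction of replicates discarded at steps with $I_i\subset[u,v]$ tends to $A(v)-A(u)$ in probability. By \eqref{eq:emp} and the portmanteau theorem, with probability tending to one, one of these replicates has norm less than $K$. Then \eqref{eq:peel} gives $g_i<K$ for some $I_i\subset[u,v]$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rules}]
For the rank rule, $N_i=B-r_i$, so $\eps_m\le1/B$. For the quantile rule, we work on the event that there are no ties. The $N_i$ are then deterministic and satisfy $N_i=(1-\beta_i)N_{i-1}+\langle\beta_iN_{i-1}\rangle$, where $\langle\cdot\rangle$ denotes the fractional part. Since $\prod_{l\le i}(1-\beta_l)=1-A(t_i)$, solving this recursion gives
\begin{equation}\label{eq:round}
\{1-A(T+1)\}\Phi_i\le\frac{N_i}B-\{1-A(t_i)\}\le\Phi_i,\qquad \Phi_i=\frac1B\sum_{l=1}^i\langle\beta_lN_{l-1}\rangle .
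\end{equation}
Thus $\eps_m\le p/B$, which proves the first part.

For the KV procedure, let $\lambda=-\log(1-\alpha)$. All the $\beta_i$ equal $\beta=1-e^{-\lambda/p}$, and $p\beta\to\lambda$. Assume \eqref{eq:start} and $\liminf p/B>0$. The functions $y_m(s)=N_{\ip{ps}}/B$, $s\in[0,1]$, are nonincreasing, with jumps of size at most $\beta$ at multiples of $1/p$. We can therefore choose a subsequence along which the level tends to its upper limit, $\beta B\to\chi\in[0,\infty)$, and $y_m$ converges uniformly to a continuous function $y$. By \eqref{eq:round}, $y(1)\ge1-\alpha$. Along this subsequence, the rule is calibrated to the spending function $t\mapsto1-y\{(t-1)/T\}$. By Theorem~\ref{thm:main}(i), the level tends to $1-y(1)$.

Suppose that $y(1)=1-\alpha$. Then \eqref{eq:round} gives first $\Phi_p\to0$ and then $y(s)=e^{-\lambda s}$ for all $s$. By dominated convergence, however,
\[
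\Phi_p=p\beta\int_0^1\frac{\langle\beta By_m(s)\rangle}{\beta B}\dd s\to\lambda\int_0^1\frac{\langle\chi e^{-\lambda s}\rangle}{\chi}\dd s>0,
\]
where the last integrand is read as $e^{-\lambda s}$ if $\chi=0$. This contradiction shows that $1-y(1)<\alpha$, which is the last claim.

The equivalence now follows from Theorem~\ref{thm:main}(i). Indeed, validity always implies \eqref{eq:start}, and the last claim, applied to subsequences, then forces $p=o(B)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fresh}]
For $b\in\{0,\dots,B\}$, let \emph{run $b$} be the rule applied to the $B$ replicates other than $b$. Say that $b$ \emph{fails at step $l$} if $l$ is the first step at which $M_l^{[b]}$ exceeds the threshold of run $b$. By exchangeability, $(B+1)\Pr(E_i)$ is the expected number of indices that fail by step $i$. We compare all these runs with a single \emph{full run} on the $B+1$ replicates.

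For the rank rule, the full run discards the top $r_l-r_{l-1}$ active replicates at step $l$. As long as it has not discarded $b$, it discards the same replicates as run $b$, and $b$ does not fail. Hence at most $r_i\le(B+1)A(t_i)$ indices fail by step $i$.

For the quantile rule, suppose that $N$ replicates are active in the full run before step $l$, and put $k_l=\ip{\beta_l(N-1)}$. The full run discards the replicates whose value is strictly above the $(k_l+1)$th largest active value. Adding to a list a number that does not exceed its $(k_l+1)$th largest element leaves that element unchanged. By induction, as long as $b$ has not failed, the active set of the full run is that of run $b$ together with $b$.

If $b$ fails at step $l$, it is thus active in the full run before that step, and at most $k_l$ other active values are greater than or equal to $M_l^{[b]}$. At most $k_l+1\le\beta_lB+1$ indices have this property. Hence $\Pr(E_i)\le\sum_{l\le i}(\beta_l+1/B)$, which implies the stated bound.
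\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:jitter}]
The modified processes satisfy \eqref{eq:boot} with limit $\Db'=\Db+\eta\zeta$. Conditioning on the unmodified processes shows that $\Db'$ is non-grazing and that there are no ties. By Theorems~\ref{thm:main} and~\ref{thm:rules}, it remains to prove \eqref{eq:start}.

Let $\eps>0$. As $\Db'(1)$ has no atoms, there is a $y$ with $0<\Pr\{\Db'(1)>y\}=\Pr\{\Db'(1)\ge y\}<\eps$. For $a$ close to $1$, we have $\Pr(\min_{[1,a]}\Db'>y)>A(a)$ and $\Pr(\max_{[1,a]}\Db'\ge y)<\eps$. By \eqref{eq:cal} and \eqref{eq:emp}, with probability tending to one, some replicate that stays above $y$ on $[1,a]$ is still active after the step containing $a$. Then $\tau_m>y$ on $[1,a]$ by \eqref{eq:peel}. The portmanteau theorem gives $\limsup\Pr(\hat\sigma_m<a)\le\eps$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
For $t,v\in[1,2]$, let $x_v(t)=2+t-2|t-v|$. Let $V,V_0,V_1,\dots$ be independent and uniform on $[1,2]$, and put
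\[
\Db_m^{[b]}(t)=x_{V_b}(\ip{mt}/m),\qquad
\Db_m(t)=x_V(\ip{mt}/m)+\Big(\frac2p+\frac3m\Big)\1(\ip{mt}\ge3m/2).
\]
Then \eqref{eq:boot} holds with $\Db=x_V$. The supremum of $x_v$ over an interval or a finite set is a piecewise linear function of $v$ with nonzero slopes. Hence the suprema are atomless and there are no ties. Before time $3/2$, the detector behaves as $\Db_m^{[0]}$, so Proposition~\ref{prop:fresh} gives \eqref{eq:start}.

Since $x_v(t)\le2+t$, we always have $g_i\le2+t_i$. If $V\ge3/2+1/m$ and $V\in I_i$, then $\Db_m(V)\ge2+V+2/p>g_i$. An alarm thus occurs with probability at least $1/2-1/m$.
\end{proof}

\section{Proof of Theorem~\ref{thm:edf}}\label{app:edf}

The main task is to prove \eqref{eq:start}. Write $L_h=\log(m/h)$. We show that, after about $h$ observations and on a common scale, the detector is at most of order $h^{1/2}L_h^{1/3}$, whereas the threshold is at least of order $h^{1/2}L_h^{3/8}$.

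Except in the proof of part (iii), we work under $H_0$ with the $\bm U_i$ and their empirical d.f.s $C_{1:k}$. The letters $K$ and $c$ denote positive constants that do not depend on $m$ or on the running indices and may change from line to line. Let $(\xi_i)$ be the multipliers of $\Db_m^{[0]}$, and put
\[
Z_j=\sum_{i=1}^j\{\1(\bm U_i\le\cdot)-C\},\qquad \hat Y_i=\1(\bm U_i\le\cdot)-C_{1:m},\qquad \hat Z_j=\sum_{i=1}^j\xi_i\hat Y_i .
\]
The first lemma combines a standard fourth-moment computation \citep[see][Chapter~2]{Rio} with dyadic chaining.

\begin{lem}\label{lem:mom}
If $|f|\le1$, $\Ex f(\bm U_1)=0$ and $\mu=\Ex|f(\bm U_1)|$, then
\begin{equation}\label{eq:four}
\sum_{i_1,\dots,i_4=1}^k\big|\Ex\{f(\bm U_{i_1})\cdots f(\bm U_{i_4})\}\big|\le K\big(k^2\mu^{2-2/\nu}+k\mu^{1-3/\nu}\big).
\end{equation}
Moreover, $\Ex\max_{j\le k}\|Z_j\|^4\le Kk^2$ for all $k\ge1$.
\end{lem}

\begin{proof}
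Order the four indices. The covariance between the products on either side of a gap of length $r$ is at most $b_r=K\min\{\mu,(r+1)^{-\nu}\}$ in absolute value. Splitting at the largest gap $r$ bounds the expectation by $b_r+b_{i_2-i_1}b_{i_4-i_3}$. The sum in \eqref{eq:four} is thus at most $K\{k\sum_r(r+1)^2b_r+k^2(\sum_rb_r)^2\}$. Splitting these series at $r=\mu^{-1/\nu}$ gives \eqref{eq:four}, because $\nu>3$.

Choose an integer $e$ with $k^{1/2}\le2^e<2k^{1/2}$. For $\bm l\in\{0,\dots,e\}^d$, let $\mathcal P_{\bm l}$ be the partition of $(0,1]^d$ into dyadic boxes with sides $2^{-l_1},\dots,2^{-l_d}$. View $Z_k$ as a signed measure. As $C$ has uniform margins, $C(J)\le2^{-\max_sl_s}$ for $J\in\mathcal P_{\bm l}$. By \eqref{eq:four} and H\"older's inequality,
\[
\Ex\max_{J\in\mathcal P_{\bm l}}Z_k(J)^4\le\sum_{J\in\mathcal P_{\bm l}}\Ex Z_k(J)^4\le K\big\{k^22^{-(1-2/\nu)\max_sl_s}+k2^{3de/\nu}\big\}.
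\]
An orthant whose corner is on the grid of mesh $2^{-e}$ is a disjoint union of boxes, with at most one from each $\mathcal P_{\bm l}$. By monotonicity, restricting $\|Z_k\|$ to this grid costs at most $dk2^{-e}$. Minkowski's inequality and $\nu>3d/2$ now give
\[
(\Ex\|Z_k\|^4)^{1/4}\le Kk^{1/2}+K(e+1)^dk^{1/4+3d/(8\nu)}\le Kk^{1/2}.
\]
Finally, for $j\le2^r$, the set $\{1,\dots,j\}$ is a disjoint union of dyadic blocks, with at most one of each length $2^s$. By stationarity,
\[
\Big(\Ex\max_{j\le2^r}\|Z_j\|^4\Big)^{1/4}\le K\sum_{s=0}^r2^{(r-s)/4}2^{s/2}\le K2^{r/2}.\qedhere
\]
\end{proof}

We next bound the variability of the replicates from below. For $1\le h\le m-m'$ and $k=m'+h$, define $W_h\ge0$ by
\[
W_h^2=\frac1h\sum_{j=m'}^{k-1}\int\Big(\hat Z_j-\frac jk\hat Z_k\Big)^2\dd C_{1:k}.
\]
Given the data, $W_h^2$ is a Gaussian quadratic form. Let $s_h^2$ be its largest eigenvalue. Equivalently, $s_h$ is the largest conditional standard deviation of a linear form $\Lambda$ in the multipliers that satisfies $|\Lambda|\le W_h$. We shall use the following consequence of (M), valid for deterministic coefficients:
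\begin{equation}\label{eq:var}
\Var\Big(\sum_{i=1}^ka_i\xi_i\Big)\le(2\ell_m+1)k\max_ia_i^2 .
\end{equation}

\begin{lem}\label{lem:low}
There exists $c_0>0$ such that, with probability tending to one, $s_h\ge c_0h^{-1/2}$ for all $1\le h\le m-m'$. Moreover,
\[
\lim_{\theta\downarrow0}\limsup_{m\to\infty}\Pr\big(s_h<h^{1/2}L_h^{-1/8}\text{ for some }1\le h\le\theta m\big)=0 .
\]
\end{lem}

\begin{proof}
\emph{Step 1: the first claim.} We have $\hat Z_{k-1}-(k-1)\hat Z_k/k=\hat Z_k/k-\xi_k\hat Y_k$ and $|\hat Y_k|\le1$. Keeping only the term $j=k-1$ in $W_h$, we obtain
\[
h^{1/2}W_h\ge\Big|\xi_k\int\hat Y_k^2\dd C_{1:k}-\frac1k\int\hat Y_k\hat Z_k\dd C_{1:k}\Big| .
\]
By \eqref{eq:var}, the second term has conditional variance at most $(2\ell_m+1)/m'\to0$. For the first term and all $k$,
\[
\int\hat Y_k^2\dd C_{1:k}\ge\frac1m\sum_{i=1}^{m'}\{C_{1:m}\wedge(1-C_{1:m})\}^2(\bm U_i)\p\frac1{T+1}\int\{C\wedge(1-C)\}^2\dd C,
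\]
by Lemma~\ref{lem:mom} and the law of large numbers. The limit is positive because $\Gamma(\bm u^*,\bm u^*)>0$ implies $0<C(\bm u^*)<1$. This proves the first claim.

For large $m$, the first claim gives $s_h\ge h^{1/2}L_h^{-1/8}$ for all $h\le(\log m)^{1/9}$. It remains to treat $2^r\le h<2^{r+1}$, where
\begin{equation}\label{eq:range}
\tfrac12(\log m)^{1/9}<2^r\le\theta m .
\end{equation}

\emph{Step 2: a nondegenerate direction.} As $\Gamma$ is continuous, there is a closed box $J$ containing $\bm u^*$ such that $C(J)>0$ and $\Gamma>0$ on $J\times J$. Put
\[
f(\bm v)=\int_J\{\1(\bm v\le\cdot)-C\}\dd C,\qquad \hat f_k(\bm v)=\int_J\{\1(\bm v\le\cdot)-C_{1:m}\}\dd C_{1:k}.
\]
The variables $f(\bm U_i)$ are centered and bounded by one, with long-run variance $v_f=\int_J\int_J\Gamma\dd C\dd C>0$. The measures $C_{1:k}$ and $C$ differ by at most $2^d\|C_{1:k}-C\|$ on any box. With Fubini's theorem, this gives $\|\hat f_k-f\|\le2^{d+1}\|C_{1:k}-C\|+\|C_{1:m}-C\|$. By Lemma~\ref{lem:mom},
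\begin{equation}\label{eq:fhat}
\max_{m'\le k\le m}\|\hat f_k-f\|=O_\Pr(m^{-1/2}).
\end{equation}

\emph{Step 3: a good window at every scale.} For $r$ as in \eqref{eq:range}, let $n_r=\lceil L_{2^r}^{1/20}\rceil$ and $l=\ip{2^r/(4n_r)}$. Since $1/20<1/18$, for large $m$ and all such $r$ we have $n_r\le2^{r/2}\le l$ and $l\ge2^r/(8n_r)$. Let $\psi$ be the piecewise linear function on $[0,3]$ through $(0,0)$, $(1,-1)$, $(2,1)$ and $(3,0)$. It satisfies $\int_0^3\psi^2=1$. For each of the $n_r$ starting points $j_0\in\{m'+4sl:0\le s<n_r\}$, let
\[
v(j_0)=\frac1l\sum_{i,i'=1}^{3l}\psi(i/l)\psi(i'/l)\varphi\{(i-i')/\ell_m\}f(\bm U_{j_0+i})f(\bm U_{j_0+i'}).
\]
This is the conditional variance of $l^{-1/2}\sum_{i=1}^{3l}\psi(i/l)\xi_{j_0+i}f(\bm U_{j_0+i})$.

The autocovariances of $f(\bm U_i)$ are absolutely summable, and $l$ and $\ell_m$ tend to infinity. By dominated convergence, $\Ex v(j_0)\to v_f$ uniformly in $r$. By \eqref{eq:four}, $\Ex v(j_0)^2\le K$. The Paley--Zygmund inequality therefore gives $\Pr\{v(j_0)\ge v_f/4\}\ge c$ for large $m$. The windows are at distance at least $l$ from each other, so
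\[
\Pr\Big\{\max_{j_0}v(j_0)<v_f/4\Big\}\le(1-c)^{n_r}+n_r\alpha_l^{\bm X}\le\exp(-cL_{2^r}^{1/20})+K2^{-r}.
\]
Sum this bound over \eqref{eq:range}. The second terms contribute $o(1)$. The numbers $L_{2^r}$ are at least $\log(1/\theta)$ and are spaced by $\log2$, so the sum of the first terms tends to zero as $\theta\downarrow0$, uniformly in $m$. We may thus assume that every $r$ in \eqref{eq:range} has a starting point with $v(j_0)\ge v_f/4$.

\emph{Step 4: conclusion.} Fix such a $j_0$, and let $2^r\le h<2^{r+1}$ and $k=m'+h$. Let $a_j$ equal $1/l$, $-2/l$ and $1/l$ for $j-j_0$ in $[0,l)$, $[l,2l)$ and $[2l,3l)$, respectively, and zero otherwise. These weights are supported in $\{m',\dots,k-1\}$. They satisfy $\sum_ja_j=\sum_jja_j=0$, $\sum_ja_j^2=6/l$ and $\sum_{j\ge j_0+i}a_j=\psi(i/l)$ for $1\le i\le3l$. By the Cauchy--Schwarz inequality,
\[
\Big(\frac{6h}l\Big)^{1/2}W_h\ge\Big|\sum_ja_j\int_J\Big(\hat Z_j-\frac jk\hat Z_k\Big)\dd C_{1:k}\Big|=\Big|\sum_{i=1}^{3l}\psi(i/l)\xi_{j_0+i}\hat f_k(\bm U_{j_0+i})\Big| .
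\]
By \eqref{eq:var} and \eqref{eq:fhat}, replacing $\hat f_k$ by $f$ changes the conditional standard deviation of the last sum by at most $l^{1/2}O_\Pr\{(\ell_m/m)^{1/2}\}$, uniformly in $h$. Outside an event of vanishing probability, that standard deviation is therefore at least $(lv_f)^{1/2}/4$ for all $h$ considered. Hence $s_h\ge clh^{-1/2}\ge ch^{1/2}/n_r$, which exceeds $h^{1/2}L_h^{-1/8}$ when $\theta$ is small.
\end{proof}

\begin{lem}\label{lem:start}
Under $H_0$ and the assumptions of Theorem~\ref{thm:edf}, there are no ties. Condition \eqref{eq:start} holds for the rank rule, and it holds for the quantile rule if $\max_ii/(t_i-1)=O(B)$.
\end{lem}

\begin{proof}
Let $h_i=\max_{t\in I_i}\ip{m't}-m'$. The $h_i$ are nondecreasing, and $h_1\ge1$ because $t_1>1+1/m'$. Fix an integer $\kappa$ with $\kappa\ge2m/m'$ for large $m$. Since $h_i/m'\le t_i-1\le(h_i+1)/m'$,
\begin{equation}\label{eq:hi}
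h_i/m\le t_i-1\le\kappa h_i/m .
\end{equation}
Let $\rho=1$ for type $\mathsf R$ and $\rho=2$ otherwise. Let $\omega_h=h^{1/2}/m$ for type $\mathsf T$ and $\omega_h=m^{-1/2}$ otherwise. Put
\[
V_h=\max_{j\le\kappa h}\|Z_{m+j}-Z_m\|+\frac{\kappa h}m\|Z_m\| .
\]
For $m\le j\le k\le m+\kappa h$, we have $\|Z_j-(j/k)Z_k\|\le2V_h$. Since $\delta\le q\le T+1$, the definitions \eqref{eq:RST} and \eqref{eq:rep} give
\begin{equation}\label{eq:compare}
\max_{t\in I_i}\Db_m(t)^{1/\rho}\le K\omega_{h_i}V_{h_i},\qquad (M_i^{[0]})^{1/\rho}\ge c\,\omega_{h_i}W_{h_i}.
\end{equation}

Given the data, $(M_i^{[0]})^{1/\rho}$ is a seminorm of a Gaussian vector. On the event in the first claim of Lemma~\ref{lem:low}, it is almost surely positive for every $i$. By \eqref{eq:noatom}, its conditional law then has no atoms. Hence there are no ties.

Let $\pi_i$ be the conditional probability of $E_i$ given the data and the thresholds. It is nondecreasing in $i$. By Proposition~\ref{prop:fresh}, the assumptions and \eqref{eq:hi}, $\Ex\pi_i\le K(t_i-1)\le Kh_i/m$. We claim that, outside an event whose probability vanishes as $m\to\infty$ and then $\theta\downarrow0$, every $i$ with $h=h_i\le\theta m$ satisfies
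\begin{equation}\label{eq:three}
s_h\ge h^{1/2}L_h^{-1/8},\qquad V_h\le h^{1/2}L_h^{1/3},\qquad \pi_i\le(h/m)^{1/2}=e^{-L_h/2}.
\end{equation}
The first inequality is Lemma~\ref{lem:low}. For the other two, group the indices according to $2^r\le h<2^{r+1}$. By Lemma~\ref{lem:mom} and Markov's inequality,
\[
\Pr\big(V_{2^{r+1}}>2^{r/2}L_{2^{r+1}}^{1/3}\big)\le KL_{2^{r+1}}^{-4/3}.
\]
For the last index $i$ of a group, $\Pr\{\pi_i>(2^r/m)^{1/2}\}\le K(2^r/m)^{1/2}$. Summed over $2^r\le\theta m$, these bounds give at most $K\{\log(1/\theta)\}^{-1/3}+K\theta^{1/2}$ for small $\theta$. As $V_h$ and $\pi_i$ are monotone, the claim follows.

Let $\mathcal N$ be standard normal. Take $\theta$ so small that $\Pr(|\mathcal N|>L^{1/2}/2)>e^{-L/2}$ for all $L\ge\log(1/\theta)$. Under \eqref{eq:three}, the conditional probability that $W_h>h^{1/2}L_h^{3/8}/2$ is then greater than $e^{-L_h/2}$. The conditional probability that $M_i^{[0]}>g_i$ is at most $\pi_i\le e^{-L_h/2}$. By \eqref{eq:compare}, we conclude that
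\[
g_i^{1/\rho}\ge\frac c2\,\omega_hh^{1/2}L_h^{3/8},\qquad\text{whereas}\qquad \max_{t\in I_i}\Db_m(t)^{1/\rho}\le K\omega_hh^{1/2}L_h^{1/3}.
\]
Since $3/8>1/3$, for small $\theta$ no alarm occurs in any cell with $h_i\le\theta m$. By \eqref{eq:mesh} and \eqref{eq:hi}, these cells cover $[1,1+\theta/2]$ for large $m$. This proves \eqref{eq:start}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:edf}]
Parts (i) and (ii) follow from \eqref{eq:boot}, Proposition~\ref{prop:NG}, Lemma~\ref{lem:start} and Theorems~\ref{thm:main} and~\ref{thm:rules}. Here we use that $\max_ii/(t_i-1)\ge p/T$, with equality for the uniform grid.

For (iii), Proposition~2.7 of KV states that, for the detector, $m^{-1/2}G_{\ip{ms},\ip{mt}}(\bm x)$ converges in probability, uniformly in $(s,t,\bm x)$, to
\[
\frac{(s\wedge t^\star)\{(t\vee t^\star)-(s\vee t^\star)\}}{q(s,t)}\{F(\bm x)-G(\bm x)\}.
\]
Fix $t^\star<u<v\le(t^\star+\eps)\wedge(T+1)$. The fraction is bounded away from zero for $t\in[u,v]$ and $1\le s\le(t^\star+u)/2$. This gives $\inf_{[u,v]}\Db_m\p\infty$ for type $\mathsf R$. The same holds for the other two types because, for all $t\in[u,v]$,
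\[
\int(F-G)^2\dd F_{1:\ip{mt}}\ge\frac1n\sum_{i=1}^{\ip{mu}}(F-G)^2(\bm X_i),
\]
and the right-hand side has a positive limit in probability. Theorem~\ref{thm:main}(iii) completes the proof.
\end{proof}

\end{document}
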